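# On the Zeros of Generic Tall Two-Rate Linear Systems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns discrete-time linear systems in which some outputs are measured at every instant and the others at every $N$-th instant. Zamani, Bottegal and Anderson showed that, if the blocked system is tall and the parameter matrices are generic, then there are no finite nonzero zeros. They also found the normal rank and the geometric multiplicities of the zeros at the origin and at infinity. We give a short proof of all these results under the same assumptions. A parameter count shows that every trajectory in the kernel of the system matrix has zero state and zero input at the instant of the slow measurement. This yields one formula for the rank of the system matrix, valid at every point of the extended complex plane and for every blocking delay.

## I. Introduction

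Systems whose outputs are sampled at different rates occur in control, signal processing and econometrics, where monthly and quarterly series are often modeled together. The econometric models are typically *tall*, meaning that they have more outputs than inputs. A tall single-rate system with generic parameters has no zeros [1], which greatly simplifies its identification [5]. It is natural to ask how much of this property survives when some outputs are sampled slowly.

The zeros of a periodic or multirate system are defined through the time-invariant system obtained by blocking it [2], [3], [6]. References [12] and [14] relate the zeros of a time-invariant system to those of its blocked version. Reference [11] excludes finite nonzero zeros for generic tall two-rate systems whose system matrix has full column normal rank. Zamani, Bottegal and Anderson [13] removed the rank restriction and also treated the origin and infinity. The difficulty is that the entries of the blocked matrices are algebraically related. Neither the single-rate theorem nor results on structured systems with independent entries, such as those in [4], apply directly.

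The proof in [13] is the only one we know of for the full result. (Comparisons and statement numbers refer to its arXiv version.) It first finds the ranks of the blocked feedthrough matrix and of the system matrix by matching upper and lower bounds. It then selects a square subpencil and shows, by the Kronecker form and a perturbation argument, that its rank never drops by more than one. The remaining outputs remove these drops at finite nonzero points. Further arguments transfer the conclusion between blocking delays and relate the origin to infinity by time reversal. Results of [14] are used along the way.

The objective here is to replace this chain by one count. We eliminate the fast outputs by feedback, which leaves $q$ free inputs per instant. The trajectories that could lie in the kernel of the system matrix then depend, up to scale, on at most $Nq$ parameters, *including the location of the zero*. By tallness, the slow measurement imposes more than $Nq$ generic equations, so the state and input must vanish at that instant. All the ranks can then be read from a reachability matrix. The normal rank need not be known in advance, and no earlier result on zeros is used.

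Several ingredients are borrowed. Output-nulling feedback is standard in geometric control [10]. Representing generic parameters by algebraically independent numbers is standard for structured systems [9]. The count is a form of the classical principle that a general linear space of codimension $s$ misses a projective variety of dimension less than $s$ [7]. Its closest precursor in the present problem is a step in the proof of [13, Theorem 2.4], where spare slow outputs exclude finitely many candidate kernel vectors. Here all the slow outputs are applied to all the candidates at once.

Section II proves the rank formula and deduces the absence of finite nonzero zeros. Section III reads off the zeros at the origin and at infinity, and Section IV concludes. Two routine lemmas are proved in the appendix.

## II. Generic blocked systems: rank and finite nonzero zeros

We first formulate the problem. Let $n,m,p_1,p_2,N$ be positive integers, and consider

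$$
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k), && k=0,1,2,\ldots\\
y^f(k)&=C^fx(k)+D^fu(k), && k=0,1,2,\ldots\\
y^s(k)&=C^sx(k)+D^su(k), && k=0,N,2N,\ldots
\end{aligned}
\tag{1}
$$

where $x,u,y^f,y^s$ have dimensions $n,m,p_1,p_2$. The real vector $\theta$ lists the entries of the six matrices in (1). Tuples of vectors are read as stacked columns.

For a delay $\tau\in\{1,\ldots,N\}$, the blocked system $\Sigma_\tau$ groups the instants $k+\tau,\ldots,k+\tau+N-1$, where $k$ is a multiple of $N$. Relabel these instants $0,\ldots,N-1$, so that the slow measurement occurs at

$$j\triangleq N-\tau.$$

An initial state $x_0$ and inputs $U=(u_0,\ldots,u_{N-1})$ generate states $x_i$ and outputs $y^f_i,y^s_i$ by the equations in (1). The blocked matrices are defined by

$$
x_N=A_\tau x_0+B_\tau U,\qquad
(y_0^f,\ldots,y_{N-1}^f,y_j^s)=C_\tau x_0+D_\tau U.
$$

Their entries are polynomials in $\theta$ with integer coefficients.

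**Definition 2.1.** For $Z\in\mathbb C$ and for $Z=\infty$, respectively, put

$$
M_\tau(Z)=\begin{bmatrix}ZI-A_\tau&-B_\tau\\ C_\tau&D_\tau\end{bmatrix},
\qquad
M_\tau(\infty)=\begin{bmatrix}I&0\\ C_\tau&D_\tau\end{bmatrix}.
$$

The *normal rank* is the largest rank of $M_\tau(Z)$ over $Z\in\mathbb C$. A point of $\mathbb C\cup\{\infty\}$ at which the rank is smaller is a *zero* of $\Sigma_\tau$, and the difference is its *(geometric) multiplicity*.

Since $\operatorname{rank}M_\tau(\infty)=n+\operatorname{rank}D_\tau$, this agrees with the definitions in [13].

**Definition 2.2.** A statement holds for *generic* $\theta$ if there is a nonzero polynomial $f$ such that it holds whenever $f(\theta)\ne0$. In particular, it then holds on an open dense set of full measure.

A complex vector $(x_0,U)$ lies in $\ker M_\tau(Z)$ exactly when $y_0^f,\ldots,y_{N-1}^f,y_j^s$ vanish and the following boundary condition holds:

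$$
x_N=Zx_0\quad\text{if } Z\in\mathbb C,
\qquad\qquad
x_0=0\quad\text{if } Z=\infty.
\tag{2}
$$

Throughout, the blocked system is assumed tall, that is, $Np_1+p_2>Nm$. Set

$$
r\triangleq\min\{p_1,m\},\qquad q\triangleq m-r,\qquad s\triangleq p_1+p_2-r.
$$

Then

$$
s>Nq.\tag{3}
$$

Indeed, for $p_1\le m$ this is the tallness inequality, and for $p_1>m$ we have $q=0<s$. Matrices with no columns are allowed and have rank zero.

We need one textbook fact [8, Ch. VIII, §1]. For fields $K\subseteq L\subseteq\mathbb C$, the transcendence degree $\operatorname{trdeg}_K L$ is the largest number of elements of $L$ that are algebraically independent over $K$. It is finite for all the fields used below.

> **(T)** Adjoining $k$ numbers to $L$ raises $\operatorname{trdeg}_K L$ by at most $k$. It raises it by exactly $k$ if and only if these numbers are algebraically independent over $L$.

Call a list of numbers *independent* if it is algebraically independent over $\mathbb Q$, so that no nonzero polynomial with rational coefficients vanishes at it. Independent real lists of every finite length exist, by countability. The first lemma allows us to work with a single independent parameter vector.

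**Lemma 2.1.** *Fix $\tau$ and an independent vector $\theta^*$. Suppose that, for $\theta=\theta^*$, the rank of $M_\tau(Z)$ is the same at all finite nonzero $Z$. Then, for generic $\theta$, the rank of $M_\tau(Z)$ equals its rank for $\theta^*$, simultaneously at all $Z\in\mathbb C\cup\{\infty\}$.*

**Lemma 2.2.** *Let the entries of $F\in\mathbb R^{n\times n}$ and $G\in\mathbb R^{n\times q}$ together be independent. Then $F$ is invertible, $F^N$ has $n$ distinct eigenvalues, and for every integer $a$ and every integer $\ell\ge0$,*

$$
\operatorname{rank}\begin{bmatrix}F^aG&F^{a+1}G&\cdots&F^{a+\ell-1}G\end{bmatrix}=\min\{n,\ell q\}.
$$

Both proofs are in the appendix. In the next two subsections, $\theta$ is fixed and independent.

### A. Eliminating the fast outputs

Write $u_i=(v_i,u_i')$ and $(y_i^f,y_i^s)=(y_i',y_i'')$, where $u_i'$ and $y_i'$ have $r$ entries each. Thus $v_i$ has $q$ entries, $y_i''$ has $s$ entries, and $y_i'$ consists of fast outputs. With $w_i\triangleq(x_i,v_i)$, the system equations read

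$$
\begin{bmatrix}x_{i+1}\\ y_i''\end{bmatrix}=S_{11}w_i+S_{12}u_i',
\qquad
y_i'=S_{21}w_i+S_{22}u_i'.
$$

The entries of the four blocks are a rearrangement of $\theta$. In particular, the $r\times r$ matrix $S_{22}$ is invertible, and $y_i'=0$ is equivalent to

$$
u_i'=-S_{22}^{-1}S_{21}w_i.\tag{4}
$$

Substituting (4) gives the reduced system

$$
x_{i+1}=Fx_i+Gv_i,\qquad y_i''=Hw_i,\qquad 0\le i<N,
\tag{5}
$$

where $H$ is $s\times(n+q)$ and

$$
\begin{bmatrix}F\quad G\\ H\end{bmatrix}\triangleq S_{11}-S_{12}S_{22}^{-1}S_{21}.
$$

This equation can be solved for $S_{11}$, so the entries of $F,G,H,S_{12},S_{21},S_{22}$ generate the field $\mathbb Q(\theta)$. There are exactly as many of them as there are entries of $\theta$, so they are independent by (T). Hence Lemma 2.2 applies to $(F,G)$, and the entries of $H$ are algebraically independent over the field $K\triangleq\mathbb Q(F,G)$.

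### B. The effect of the slow measurement

The next proposition is the only place where tallness is used.

**Proposition 2.1.** *Let $Z\in\mathbb C\cup\{\infty\}$. If a complex trajectory of (5) satisfies (2) and $Hw_j=0$, then $w_j=0$.*

*Proof.* Put $L=K(Z)$, or $L=K$ if $Z=\infty$. A trajectory is determined by

$$\xi=(x_0,v_0,\ldots,v_{N-1})\in\mathbb C^{n+Nq}.$$

Condition (2) consists of $n$ homogeneous linear equations in $\xi$ with coefficients in $L$. The coefficient of $x_0$ is $ZI-F^N$, or $I$ if $Z=\infty$. Let $d$ be the dimension of the solution space.

If $Z$ is not an eigenvalue of $F^N$, then $d=Nq$ and $\operatorname{trdeg}_KL\le1$. If $Z$ is an eigenvalue, it is simple and algebraic over $K$, so $d\le Nq+1$ and $\operatorname{trdeg}_KL=0$. In both cases,

$$
\operatorname{trdeg}_KL+d-1\le Nq.\tag{6}
$$

Suppose that $w_j\ne0$, so that $\xi\ne0$. By Gaussian elimination, the solution space has a basis $\xi_1,\ldots,\xi_d$ with entries in $L$. After reordering the basis and scaling the trajectory, we may write

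$$\xi=\xi_1+t_2\xi_2+\cdots+t_d\xi_d,\qquad t_i\in\mathbb C.$$

The vector $w_j$ is a linear function of $\xi$ with coefficients in $K$, so its entries lie in $L'=L(t_2,\ldots,t_d)$. By (T) and (6), $\operatorname{trdeg}_KL'\le Nq$.

Since $w_j\neq0$, the equation $Hw_j=0$ expresses one column of $H$ as an $L'$-linear combination of the other $n+q-1$ columns. Adjoining the entries of those other columns to $L'$ therefore gives a field containing all $s(n+q)$ entries of $H$. These are algebraically independent over $K$, so (T) gives

$$
s(n+q)\le Nq+s(n+q-1).
$$

Thus $s\le Nq$, contradicting (3). ∎

### C. The rank of the system matrix

We can now prove the main result.

**Theorem 2.1.** *Let $Np_1+p_2>Nm$ and $q=\max\{m-p_1,0\}$. For generic $\theta$, the following holds for all $\tau\in\{1,\ldots,N\}$ and all $Z\in\mathbb C\cup\{\infty\}$:*

$$
\operatorname{rank}M_\tau(Z)=n+Nm-(N-1)q+\min\{n,\ell q\},
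\tag{7}
$$

*where*

$$
\ell=\begin{cases}
N-1&\text{if } Z\ne0,\infty,\\
\tau-1&\text{if } Z=0,\\
N-\tau&\text{if } Z=\infty.
\end{cases}
$$

*In particular, no $\Sigma_\tau$ has a finite nonzero zero.*

*Proof.* There are finitely many delays, so by Lemma 2.1 it suffices to prove (7) for independent $\theta$.

Let $\mathcal W$ be the space of trajectories of (5) that satisfy (2) and $w_j=0$. A vector in $\ker M_\tau(Z)$ has $y_i'=0$ for all $i$, and $y_j''=0$. By Proposition 2.1 it gives an element of $\mathcal W$, from which it is recovered by (4).

Conversely, every element of $\mathcal W$ gives a kernel vector through (4). For $p_1\le m$, this holds because $y'=y^f$ and $y''=y^s$. For $p_1>m$, we have $q=0$ and $F^jx_0=x_j=0$, so $\mathcal W=\{0\}$. Hence $\ker M_\tau(Z)\cong\mathcal W$.

A trajectory with $w_j=0$ has $x_j=x_{j+1}=0$. Since $F$ is invertible, such trajectories are freely parametrized by the $(N-1)q$ entries of

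$$v_-=(v_0,\ldots,v_{j-1}),\qquad v_+=(v_{j+1},\ldots,v_{N-1}).$$

Running (5) backward from $x_j=0$ and forward from $x_{j+1}=0$ gives $x_0=-P_-v_-$ and $x_N=P_+v_+$, where

$$
P_-=\begin{bmatrix}F^{-1}G&F^{-2}G&\cdots&F^{-(N-\tau)}G\end{bmatrix},
\qquad
P_+=\begin{bmatrix}F^{\tau-2}G&\cdots&FG&G\end{bmatrix}
$$

have $N-\tau$ and $\tau-1$ blocks, respectively. By (2), $\mathcal W$ is therefore isomorphic to the kernel of

$$
\begin{bmatrix}ZP_-&P_+\end{bmatrix}\quad\text{if }Z\in\mathbb C,
\qquad\qquad
\begin{bmatrix}P_-&0\end{bmatrix}\quad\text{if }Z=\infty.
\tag{8}
$$

The matrix in (8) has the rank of $[P_-\ \ P_+]$ if $Z\ne0,\infty$, that of $P_+$ if $Z=0$, and that of $P_-$ if $Z=\infty$. In each case the relevant matrix consists of the blocks $F^aG$ for $\ell$ consecutive integers $a$. By Lemma 2.2 its rank is $\min\{n,\ell q\}$. Thus

$$\dim\ker M_\tau(Z)=(N-1)q-\min\{n,\ell q\}.$$

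As $M_\tau(Z)$ has $n+Nm$ columns, (7) follows. The value of (7) is the same at all finite nonzero $Z$ and is no larger at the origin, so this common value is the normal rank. ∎

**Corollary 2.1.** *Let $Np_1+p_2>Nm$ and let $\theta$ be generic. For every $\tau$, the normal rank of $M_\tau(Z)$ is*

1. *$(N-1)p_1+m+2n$, if $n<(N-1)q$;*
2. *$n+Nm$, if $n\ge(N-1)q$.*

*Moreover, $\operatorname{rank}D_\tau=Nm-(N-1)q+\min\{n,(N-\tau)q\}$.*

*Proof.* For the normal rank, take $\ell=N-1$ in (7), noting that $q=m-p_1$ in the first case. For $D_\tau$, take $Z=\infty$ and subtract $n$. ∎

**Example 2.1.** For $n=1$, $m=3$, $N=2$, $p_1=1$ and $p_2=5$, we have $q=2$. The system matrix has seven columns and normal rank six, as found in [13, Example 2.1]. The deficiency arises because the matrix in (8) is $1\times2$.

## III. Generic blocked systems: the origin and infinity

Formula (7) already covers the two remaining points, so their multiplicities follow by subtraction.

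**Theorem 3.1.** *Let $Np_1+p_2>Nm$ and $q=\max\{m-p_1,0\}$. For generic $\theta$ and every $\tau$, the geometric multiplicities of the zeros of $\Sigma_\tau$ at infinity and at the origin are*

$$
\begin{aligned}
\mu_\infty(\tau)&=\min\{n,(N-1)q\}-\min\{n,(N-\tau)q\},\\
\mu_0(\tau)&=\min\{n,(N-1)q\}-\min\{n,(\tau-1)q\},
\end{aligned}
$$

*where multiplicity $0$ means that the point is not a zero.*

*Proof.* Subtract the values of (7) at $Z=\infty$ and at $Z=0$ from its value at $Z=1$. ∎

Explicitly, take $\ell=N-\tau$ for infinity and $\ell=\tau-1$ for the origin. The multiplicity is then

1. $0$, if $n\le\ell q$;
2. $n-\ell q$, if $\ell q<n\le(N-1)q$;
3. $(N-1-\ell)q$, if $n>(N-1)q$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, $\mu_0(\tau)=\mu_\infty(N-\tau+1)$ for every $\tau$. If also $p_1\ge m$, then $\Sigma_\tau$ has no zeros in $\mathbb C\cup\{\infty\}$.*

*Proof.* Replacing $\tau$ by $N-\tau+1$ exchanges $\tau-1$ and $N-\tau$. If $p_1\ge m$, then $q=0$ and both multiplicities vanish. Finite nonzero zeros are excluded by Theorem 2.1. ∎

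**Remark 1.** The matrix in (8) explains why only the origin and infinity are exceptional. The slow measurement splits the block into an earlier and a later part, and $Z$ merely weights one part against the other. A nonzero finite weight cannot change the rank. At the origin the earlier part drops out of the boundary condition, and at infinity the later part does.

Table I collects the results and identifies the statements of [13] that they recover.

**Table I.** Results for generic parameters and $Np_1+p_2>Nm$.

| | $p_1\ge m$ | $p_1<m$ | Statements in [13] |
|---|---|---|---|
| Finite nonzero zeros | None | None | Theorems 2.1, 2.4 |
| Multiplicity at infinity | $0$ | $\mu_\infty(\tau)$ | Theorems 3.1, 3.2 |
| Multiplicity at the origin | $0$ | $\mu_0(\tau)$ | Theorem 3.1, Corollary 3.1 |
| Normal rank | $n+Nm$ | $\min\{n+Nm,\ (N-1)p_1+m+2n\}$ | Lemma 2.1, Theorem 2.2 |

## IV. Conclusions

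The results of [13] on generic tall two-rate systems were derived from the single rank formula (7). The proof consists of a feedback elimination, a parameter count and the rank of a reachability matrix. It treats all blocking delays and all points of the extended plane together, whether or not the system matrix has full column normal rank. Apart from elementary linear and polynomial algebra, it uses only property (T) of transcendence degree.

## Appendix

### A. Proof of Lemma 2.1

An identity in $\mathbb Q[\theta,Z]$ that holds at $\theta=\theta^*$ holds for all $\theta$. This follows by comparing coefficients of powers of $Z$ and using independence.

Let $\rho$ be the common rank at finite nonzero $Z$ for $\theta^*$. The minors of $M_\tau(Z)$ of order $\rho+1$ vanish at $\theta^*$ for all $Z\ne0$, so they vanish identically.

Let $g_1,\ldots,g_k\in\mathbb Q[\theta,Z]$ be the minors of order $\rho$. The polynomials $g_i(\theta^*,Z)$ have no common nonzero complex root. Their monic greatest common divisor in $\mathbb Q(\theta^*)[Z]$ is therefore $Z^e$ for some $e\ge0$. Clearing denominators in Bézout's identity gives

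$$
\sum_{i=1}^k c_i(\theta,Z)\,g_i(\theta,Z)=f(\theta)Z^e,
$$

with $c_i\in\mathbb Q[\theta,Z]$ and $0\ne f\in\mathbb Q[\theta]$. This holds at $\theta^*$, and hence for all $\theta$. Whenever $f(\theta)\ne0$, the rank is thus $\rho$ at every finite nonzero $Z$.

Finally, the minors of $M_\tau(0)$ and $M_\tau(\infty)$ that vanish at $\theta^*$ vanish identically. For each of these two matrices, choose a minor of largest order that is nonzero at $\theta^*$, and call them $f_0$ and $f_\infty$. The conclusion holds wherever $ff_0f_\infty\ne0$. ∎

### B. Proof of Lemma 2.2

The determinant of $F$ and the discriminant of the characteristic polynomial of $F^N$ are integer polynomials in the entries of $F$. Neither vanishes at $\operatorname{diag}(1,2,\ldots,n)$, so neither vanishes at independent entries.

The rank statement is standard, and the appendix of [13] proves it with a similar shift matrix. We may assume $\ell q>0$ and, since $F$ is invertible, $a=0$. Let $e_1,\ldots,e_n$ be the standard basis, and put $e_i=0$ for $i>n$. Define $F_0e_i=e_{i+q}$ and $G_0=[e_1\ \cdots\ e_q]$. Then

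$$
\begin{bmatrix}G_0&F_0G_0&\cdots&F_0^{\ell-1}G_0\end{bmatrix}
=\begin{bmatrix}e_1&e_2&\cdots&e_{\ell q}\end{bmatrix}.
$$

Hence the leading minor of order $\min\{n,\ell q\}$ is a nonzero integer polynomial in the entries of $(F,G)$, and it does not vanish at independent entries. The matrix is $n\times\ell q$, so its rank cannot be larger. ∎
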